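\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\title[Cucker--Smale Dynamics with Fading Memory]{Cucker--Smale Dynamics with Positive Definite Fading Memory: Convergence of Velocities and a Sharp Flocking Criterion at Every Coupling Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
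\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\subjclass[2020]{34D05, 34K25, 45J05, 45M05, 92D50.}
\keywords{Cucker--Smale model, Fading memory, Flocking, Virial identity.}

\begin{abstract}
We study the Cucker--Smale model in which agents respond to the alignment forces they felt in the past, so that the distance-dependent weights lie inside the memory integral. Earlier flocking results for this system require short memory or weak coupling, together with a bound on the initial data. We consider a connected undirected network and a nonnegative memory kernel, common to all links, with an exponential moment and a positive cosine transform. Every kernel of Dafermos type qualifies. For every positive, non-increasing, Lipschitz communication function $\psi$, we prove that all velocities converge. This holds in every dimension, for every bounded velocity history, and whatever the strength and length of the memory. Moreover, all solutions flock exponentially if and only if $\psi$ is not integrable. Two counterexamples in dimension at least two show the role of the kernel. If a smooth non-increasing kernel violates the positivity condition, two agents can circle each other forever. If a continuous non-increasing kernel is not integrable while $\psi$ is, three agents can accelerate without bound.
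\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A group of animals or robots is said to flock when its members approach a common velocity and stay at bounded distance from each other. The standard description of this behavior is the model of Cucker and Smale \cite{CS}:
\begin{equation}\label{eq:cs}
\dot x_i=v_i,\qquad \dot v_i=\sum_{k=1}^N a_{ik}\,\psi(|x_i-x_k|)(v_k-v_i),\qquad i\in[N]:=\{1,\dots,N\}.
\end{equation}
Here $x_i,v_i\in\R^n$, the numbers $a_{ik}=a_{ki}\ge0$ are coupling strengths, and $\psi$ is a positive non-increasing communication function. For all-to-all coupling, every solution flocks exactly when $\int_0^\infty\psi=\infty$ \cite{CS,HL}. If $\psi$ is integrable the group may split, but each velocity still has a limit \cite{HT}. Both facts rest on monotonicity: the kinetic energy decreases and the convex hull of the velocities shrinks.

Memory destroys this monotonicity. Pignotti and Wang \cite{PW} recently studied alignment driven by the hereditary force
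\begin{equation}\label{eq:pw}
\sum_{k=1}^N\int_0^\infty g_{ik}(s)\bigl(v_k(t-s)-v_i(t-s)\bigr)\,ds,
\end{equation}
with or without the instantaneous force in \eqref{eq:cs}. For symmetric all-to-all kernels satisfying the condition of Dafermos \cite{Da}, they proved exponential flocking for all initial data. The memory may be arbitrarily strong and long, and the tail of $\psi$ plays no role.

The force \eqref{eq:pw} is linear and does not involve the positions, so two agents remember each other equally well at any distance. If an agent can remember only what it has perceived, the communication weights belong inside the integral. This leads to the following system.

\medskip
\noindent\textbf{Model (Memory of Past Interactions):}
\begin{equation}\label{eq:model}
\left\{
\begin{aligned}
&\dot x_i(t)=v_i(t),\\
&\dot v_i(t)=-p\,F_i(t)-\int_0^\infty g(s)F_i(t-s)\,ds,\\
&F_i(t):=\sum_{k=1}^N a_{ik}\,\psi\bigl(|x_i(t)-x_k(t)|\bigr)\bigl(v_i(t)-v_k(t)\bigr).
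\end{aligned}
\right.
\end{equation}
The case $p=0$ is pure memory, and $p>0$ adds an instantaneous interaction. These are the counterparts of Models III and IV in \cite{PW}. The initial condition is
\begin{equation}\label{eq:data}
(x(t),v(t))=(x^{in}(t),v^{in}(t)),\qquad t\le0,
\end{equation}
where $x^{in}$ and $v^{in}$ are Borel functions and $v^{in}$ is bounded.

\medskip
System \eqref{eq:model} is the Cucker--Smale model with distributed reaction delay of Haskovec and Markou \cite{HM2}, whose theorem is the closest earlier result. They take $a_{ik}=\lambda/N$, constant histories, and $\psi\le1$ with $\psi'\ge -C\psi$ and $\psi(r)\gtrsim r^{-1+\gamma}$ at infinity, for some $\gamma>0$. They prove flocking when $2\lambda\sqrt{\mathbb M_2}\le1$, where $\mathbb M_2$ is the second moment of the delay distribution, and when a further inequality bounds the initial velocity fluctuation. For $p=0$ and $g(s)=\tau^{-1}e^{-s/\tau}$, the first condition reads $\lambda\tau\le1/(2\sqrt2)$. Data-dependent smallness conditions also appear for pointwise reaction delays \cite{CHP,HM1}. They can be removed when each agent uses its own present velocity \cite{RC}, because a maximum principle is then available. System \eqref{eq:model} has no such principle.

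Two questions therefore arise from \cite{PW}. Is a strong and long fading memory still harmless when it carries the communication weights? Does it still produce unconditional flocking under short-range communication? The first question is delicate. For the exponential kernel above, \eqref{eq:model} gives
\[
\tau\ddot v+\dot v+L(x)v=0,
\]
where $L(x)$ is the weighted graph Laplacian. For large $\tau$ this is a system of weakly damped oscillators whose stiffness is modulated by their own motion, and parametric resonance has to be excluded. In dimension one, $\psi(|x|)\dot x$ is a time derivative \cite{HKPZ}, which brings the problem close to classical Volterra theory \cite{Le,NS}. In higher dimensions this structure is lost.

We answer both questions for connected networks, Lipschitz $\psi$, and kernels with an exponential moment and a positive cosine transform. The first answer is yes: the velocities always converge, with no smallness condition (Theorem \ref{thm:conv}). The second is no: flocking is unconditional if and only if $\int_0^\infty\psi=\infty$, exactly as without memory (Theorem \ref{thm:flock}). For $n\ge2$, Theorems \ref{thm:rot} and \ref{thm:run} show that convergence can fail when the kernel lacks the positivity property or is not integrable.

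We do not have a coercive Lyapunov functional for \eqref{eq:model}. The proofs use the following ingredients instead.
\begin{enumerate}
\item[(i)] \textbf{A virial estimate.} The vector $\psi(|x|)\dot x$ is not a time derivative, but the scalar $\psi(|x|)\,x\cdot\dot x$ is. We combine this elementary identity with a frequency-domain argument in the tradition of Popov \cite{Po} (see also \cite{NS}). It bounds the $L^2$ norm in time of the internal velocities of a nearly isolated group by the states of the group at the two endpoints.
\item[(ii)] \textbf{Stability that is uniform in the configuration.} A nearly isolated group with small internal velocities and small memory stays quiet, however different the distances inside it are. The proof uses an $\ell^1$ dissipation estimate of the kind found in \cite{HT}.
\item[(iii)] \textbf{Two ways of finding isolated groups.} For integrable $\psi$ we bound the velocities and show that $x(t)/t$ converges. The convexity argument for this is modeled on $N$-body scattering theory \cite{De,Gr,MS}. For non-integrable $\psi$ we measure time by the accumulated interaction and separate scales, in the spirit of concentration-compactness \cite{Li}.
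\end{enumerate}

Section \ref{sec:pre} contains the assumptions and four elementary lemmas, and Section \ref{sec:main} states the results. Ingredients (i) and (ii) are developed in Section \ref{sec:sub}. Sections \ref{sec:short} and \ref{sec:long} treat short-range and long-range communication. The counterexamples are in Section \ref{sec:counter}, and Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.} Throughout, $N\ge2$ and $n\ge1$. We write $|\cdot|$ for Euclidean norms and $\langle\cdot,\cdot\rangle$ for the inner product of $(\R^n)^N$. Let $\cE$ be the set of links $e=\{i,k\}$ with $i<k$ and $a_e:=a_{ik}>0$. For $u\in(\R^n)^N$ put $u_e:=u_i-u_k$, and let $r_e:=|x_e|$. Given weights $c=(c_e)_{e\in\cE}$, define the Laplacian $L[c]$ by
\[
\langle L[c]u,u'\rangle=\sum_{e\in\cE}a_ec_e\,u_e\cdot u'_e,\qquad L_0:=L[1].
\]
Thus $F=L[\psi(r_e)]v$. For $\cN\subset\cE$, let $\Pi_\cN$ be the orthogonal projection that averages over each connected component of the graph $([N],\cN)$. Then
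\begin{equation}\label{eq:proj}
|u-\Pi_\cN u|\le C\sum_{e\in\cN}|u_e|,\qquad \Pi_\cN L[c]=0\ \text{ if $c$ is supported on $\cN$}.
\end{equation}
Unless stated otherwise, $C$ denotes constants that depend only on $N$, $n$, $(a_{ik})$, $\psi$, $p$ and $g$.

\begin{assumption}[Network and Communication Function]\label{as:psi}
The coupling strengths satisfy $a_{ik}=a_{ki}\ge0$, and the graph $([N],\cE)$ is connected. The function $\psi:[0,\infty)\to(0,\infty)$ is Lipschitz and non-increasing.
\end{assumption}

\begin{assumption}[Positive Definite Fading Memory]\label{as:g}
We have $p\ge0$ and $g\ge0$, and the following two conditions hold.
\begin{enumerate}
\item[(i)] \textbf{Fading:} $\int_0^\infty e^{\alpha s}g(s)\,ds<\infty$ for some $\alpha\in(0,1]$.
\item[(ii)] \textbf{Positivity:} $p+\int_0^\infty g(s)\cos(\omega s)\,ds>0$ for every $\omega\in\R$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:daf}
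Assumption \ref{as:g} is invariant under $g\mapsto\tau^{-1}g(\cdot/\tau)$ and does not involve the $a_{ik}$. It therefore restricts neither the length nor the strength of the memory. It holds, for every $p\ge0$, for each nonzero kernel of the Dafermos class used in \cite{PW}. These are the non-increasing $g\in C^2$ that tend to zero and satisfy $g''\ge-\delta g'$ for some $\delta>0$. Such kernels decay exponentially, and for $\omega\ne0$,
\[
\omega^2\int_0^\infty g(s)\cos(\omega s)\,ds=\int_0^\infty g''(s)(1-\cos\omega s)\,ds>0.
\]
\end{remark}

\begin{remark}[Well-Posedness and Normalizations]
The force $F$ is locally Lipschitz in $(x,v)$ and satisfies $|F|\le C|v|$. The usual contraction and Gr\"onwall arguments, as in \cite[Section 4]{PW}, give a unique global solution of \eqref{eq:model}--\eqref{eq:data}, with $v\in C^1([0,\infty))$. Since $\sum_iF_i=0$, a Galilean change of frame lets us assume that $\sum_ix_i(t)=\sum_iv_i(t)=0$ for $t\ge0$. Under Assumption \ref{as:g}, we also move a constant factor into the $a_{ik}$, so that
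\[
G:=p\,\delta_0+g(s)\,ds
\]
is a probability measure. The velocity equation becomes $\dot v=-G*F$.
\end{remark}

\begin{definition}
Let $X_{\max}:=\max_{i,k}|x_i-x_k|$ and $V_{\max}:=\max_{i,k}|v_i-v_k|$. A solution \textbf{flocks} if $\sup_{t\ge0}X_{\max}(t)<\infty$ and $V_{\max}(t)\to0$. It \textbf{flocks exponentially} if, in addition, $V_{\max}(t)\le C_0e^{-\gamma t}$ for some $C_0,\gamma>0$ and all $t\ge0$.
\end{definition}

We set
\begin{gather*}
\Psi(r):=\int_0^r\psi,\qquad \psi_\infty:=\lim_{r\to\infty}\psi(r),\qquad \kappa:=\psi(0)\lambda_{\max}(L_0),\\
\widehat G(z):=\int e^{-zs}\,G(ds),\qquad \Gamma(s):=\one_{\{s\ge0\}}\int_s^\infty g,\\
\cH\varphi(t):=\int_0^\infty e^{-\alpha s}|\varphi(t-s)|\,ds.
\end{gather*}
The \emph{activity}, its \emph{history} and the \emph{corrected velocity} are
\[
\sigma:=\sum_{e\in\cE}\psi(r_e)|v_e|,\qquad H:=\cH\sigma,\qquad w:=v-\Gamma*F.
\]
Note that $|F|\le C\sigma$. The vector $w(t)$ is the velocity that the agents would eventually reach if they perceived nothing after time $t$.

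\begin{lemma}[History Estimates]\label{lem:hist}
Let $\varphi$ be measurable and bounded on every half-line $(-\infty,T]$. Let $I$ be an interval, possibly unbounded, with finite left endpoint $t_0$. Then $|\Gamma*\varphi|\le C\cH\varphi$, and
\begin{align}
\int_I\bigl(|G*\varphi|+\cH\varphi\bigr)\,dt&\le C\bigl(\cH\varphi(t_0)+\|\varphi\|_{L^1(I)}\bigr),\label{eq:H1}\\
\|\cH\varphi\|_{L^2(I)}&\le C\bigl(\cH\varphi(t_0)+\|\varphi\|_{L^j(I)}\bigr),\qquad j=1,2.\label{eq:H2}
\end{align}
Moreover, for $t\ge0$,
\begin{equation}\label{eq:w}
\dot w=-F,\qquad |v-w|\le CH,\qquad \dot H=\sigma-\alpha H.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from $\Gamma(s)\le Ce^{-\alpha s}$. Fubini's theorem gives $\int_I|G*\varphi|\le\int_I|\varphi|+(\Gamma*|\varphi|)(t_0)$. The bounds on $\cH\varphi$ follow from Young's convolution inequality and
\[
\cH\varphi(t)=e^{-\alpha(t-t_0)}\cH\varphi(t_0)+\int_{t_0}^te^{-\alpha(t-s)}|\varphi(s)|\,ds.
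\]
The same formula gives $\dot H$. Finally, $(\Gamma*F)(t)=\int G(ds)\int_{t-s}^tF$ has derivative $F-G*F$, so $\dot w=-F$.
\end{proof}

Let $a_*:=\min_ea_e$. With superscripts denoting coordinates in $\R^n$, define
\[
\Lambda(\zeta):=\sum_{m=1}^n\sum_{i<k}|\zeta_i^m-\zeta_k^m|.
\]

\begin{lemma}[$\ell^1$ Dissipation]\label{lem:l1}
Let $\Pi=\Pi_\cN$ for some $\cN\subset\cE$, and let $\zeta$ be a $C^1$ curve with $\Pi\zeta=\zeta$. Then, for almost every $t$, every $u\in(\R^n)^N$ and all weights $0\le c_e\le\bar c$,
\[
\frac{d}{dt}\Lambda(\zeta)+a_*\sum_ec_e|u_e|\le C\bigl(\bar c\,|u-\zeta|+|\dot\zeta+\Pi L[c]u|\bigr).
\]
\end{lemma}

\begin{proof}
Put $s_i^m:=\sum_k\sgn(\zeta_i^m-\zeta_k^m)$, with $\sgn0=0$. Then $|s|\le C$, $\Pi s=s$, and $\frac d{dt}\Lambda(\zeta)=\langle s,\dot\zeta\rangle$ almost everywhere. If $\zeta_i^m>\zeta_k^m$, then $s_i^m-s_k^m\ge2$. Hence $s_e\cdot\zeta_e\ge|\zeta_e|$, and so $s_e\cdot u_e\ge|u_e|-C|u-\zeta|$. Insert this into
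\[
\langle s,\dot\zeta\rangle=-\sum_ea_ec_e\,s_e\cdot u_e+\langle s,\dot\zeta+\Pi L[c]u\rangle.\qedhere
\]
\end{proof}

\begin{lemma}[Almost Straight Passages]\label{lem:line}
Suppose that $|v_e(t)-v_e(t_0)|\le\frac12|v_e(t_0)|$ on $I=[t_0,t_1]\subset[0,\infty)$. Then, for every non-increasing $\chi\ge0$,
\[
\int_I\chi(r_e)|v_e|\,dt\le6\int_0^\infty\chi.
\]
\end{lemma}

\begin{proof}
We may assume that $v_e(t_0)\ne0$. Put $\xi(t):=x_e(t)\cdot v_e(t_0)/|v_e(t_0)|$. Then $\dot\xi\ge\frac12|v_e(t_0)|\ge\frac13|v_e|$ and $r_e\ge|\xi|$. The integral is thus at most $3\int_\R\chi(|\xi|)\,d\xi$.
\end{proof}

\begin{lemma}[Constant Weights]\label{lem:lin}
For every $\lambda_*>0$ there are $K>0$ and $\gamma\in(0,\alpha/2)$ with the following property. Let $B$ be a symmetric operator on a Euclidean space, with spectrum in $[\lambda_*,\kappa]$, and let
\[
\dot u=-G*(\one_IBu)+h\qquad\text{on }I=[t_0,t_1].
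\]
Then, for $\gamma'\in\{0,\gamma\}$,
\[
\int_Ie^{\gamma'(t-t_0)}|u|\,dt\le K\Bigl(|u(t_0)|+\int_Ie^{\gamma'(t-t_0)}|h|\,dt\Bigr).
\]
\end{lemma}

\begin{proof}
The function $\re\widehat G$ is bounded and harmonic in the right half-plane. It is positive on the imaginary axis, hence positive for $\re z\ge0$. Thus $z+\lambda\widehat G(z)\ne0$ for $\re z\ge0$ and $\lambda>0$. Since $\widehat G$ is bounded for $\re z\ge-\alpha$, compactness gives $\gamma\in(0,\alpha/2)$ such that there are no zeros with $\re z\ge-2\gamma$ and $\lambda\in[\lambda_*,\kappa]$. In this range,
\[
\bigl|(z+\lambda\widehat G(z))^{-1}-(z+1)^{-1}\bigr|\le K(1+|z|)^{-2}.
\]
By Laplace inversion along $\re z=-2\gamma$, the fundamental solution of the scalar equation with $B=\lambda$ is $O(e^{-2\gamma t})$, uniformly in $\lambda$. Diagonalize $B$ and apply the variation of constants formula.
\end{proof}

\section{Description of Main Results}\label{sec:main}

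The results fall into three parts: convergence of the velocities, the flocking criterion, and the role of the conditions on the kernel.

\subsection{Convergence of Velocities}
The first theorem needs no condition on the tail of $\psi$.

\begin{theorem}[Unconditional Convergence]\label{thm:conv}
Let Assumptions \ref{as:psi} and \ref{as:g} hold. Then every solution of \eqref{eq:model}--\eqref{eq:data} satisfies
\begin{equation}\label{eq:finite}
\int_0^\infty\sum_{i,k=1}^Na_{ik}\,\psi(|x_i-x_k|)\,|v_i-v_k|\,dt<\infty.
\end{equation}
Consequently $\dot v\in L^1(0,\infty)$, and $\lim_{t\to\infty}v_i(t)$ exists for every $i\in[N]$.
\end{theorem}

Inequality \eqref{eq:finite} says that $\sigma\in L^1(0,\infty)$. The last assertion follows from it by \eqref{eq:H1}.

\subsection{The Flocking Criterion}
The second theorem decides when the limits always agree.

\begin{theorem}[Sharp Criterion for Unconditional Flocking]\label{thm:flock}
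Let Assumptions \ref{as:psi} and \ref{as:g} hold.
\begin{enumerate}
\item[\rm(i)] Every solution of \eqref{eq:model}--\eqref{eq:data} with $\sup_{t\ge0}X_{\max}(t)<\infty$ flocks exponentially.
\item[\rm(ii)] If $\int_0^\infty\psi=\infty$, then every solution flocks exponentially.
\item[\rm(iii)] If $\int_0^\infty\psi<\infty$, then there are solutions with $\inf_{t\ge0}V_{\max}(t)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\psi(r)=(1+r^2)^{-\beta}$ with $\beta\ge0$, flocking is thus unconditional exactly when $\beta\le1/2$. For kernels satisfying Assumption \ref{as:g}, part (ii) removes all the smallness conditions of \cite{HM2} and includes the endpoint $\beta=1/2$. Unlike those of \cite{HM2,PW}, our decay constants are not explicit. Part (iii) shows that the flocking found in \cite{PW} for short-range $\psi$ relies on the memory force being independent of distance.
\end{remark}

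\subsection{The Conditions on the Kernel}
Among smooth non-increasing kernels with an exponential moment, positivity is also necessary for Theorem \ref{thm:conv} to hold at all coupling strengths.

\begin{theorem}[Rotation without Positivity]\label{thm:rot}
Let $n\ge2$, $N=2$ and $p\ge0$. Let $g\not\equiv0$ be non-increasing and of class $C^1$, and suppose that Assumption \ref{as:g}{\rm(i)} holds but {\rm(ii)} fails. Then, for every $\psi$ as in Assumption \ref{as:psi} and every $r>0$, there is $a_{12}>0$ for which \eqref{eq:model} has a solution in which the two agents rotate uniformly around each other at distance $r$.
\end{theorem}

One might hope that a non-integrable memory compensates for short-range communication. In dimension at least two, it can instead make the velocities diverge.

\begin{theorem}[Unbounded Velocities for Non-Integrable Memory]\label{thm:run}
Let $n\ge2$, $N=3$, $a_{ik}=1$ and $p\ge0$. Let $\psi$ be as in Assumption \ref{as:psi}, with $\int_0^\infty\psi<\infty$. Let $g\ge0$ be continuous and non-increasing on $[0,\infty)$, with $\int_0^\infty g=\infty$. Then \eqref{eq:model} has a solution with $x(t)=v(t)=0$ for $t<0$ such that, for some $c>0$ and all large $t$,
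\[
\min_{i\ne k}|v_i(t)-v_k(t)|\ge c\int_0^tg(s)\,ds.
\]
\end{theorem}

For instance, this applies to the completely monotone kernel $g(s)=(1+s)^{-1}$.

\section{Virial and Stability Estimates for Subsystems}\label{sec:sub}

Assumptions \ref{as:psi} and \ref{as:g} are in force in Sections \ref{sec:sub}--\ref{sec:long}. In this section we fix a set of links $\cN\subset\cE$ and an interval $I=[t_0,t_1]\subset[0,\infty)$. We keep the true weights on $\cN$ and treat the other links as infinitely long:
\[
c_e(t):=\begin{cases}\psi(r_e(t)),&e\in\cN,\\ \psi_\infty,&e\notin\cN,\end{cases}
\qquad B(t):=L[c(t)].
\]
The resulting error is measured by
\[
\varrho:=\sum_{e\notin\cN}\bigl(\psi(r_e)-\psi_\infty\bigr)|v_e|.
\]
We have $0\le B\le\kappa$. The kernel of $B(t)$ does not depend on $t$. It is the range of $\Pi_\cN$ if $\psi_\infty=0$, and the range of $\Pi_\cE$ if $\psi_\infty>0$. Let $P$ be the orthogonal projection onto its orthogonal complement, and put
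\[
u:=Pv,\qquad f:=Bu,\qquad \phi:=PF,\qquad Z:=|u|+\cH\phi.
\]
Since $u_e=v_e$ whenever $c_e>0$, we have
\begin{equation}\label{eq:sub}
\dot u=-G*\phi,\qquad |\phi-f|\le C\varrho,\qquad \sigma=\sum_ec_e|u_e|+\varrho.
\end{equation}
Also, $Pw=u-\Gamma*\phi$ has derivative $-\phi$ and satisfies $|Pw|\le CZ$.

\subsection{The Virial Estimate}
Define $y(t):=P\bigl(x(t)-\Pi_\cN x(t_0)\bigr)$ and
\[
W(y):=\sum_{e\in\cN}a_e\int_0^{|y_e|}r\psi(r)\,dr+\frac{\psi_\infty}2\sum_{e\notin\cN}a_e|y_e|^2\ge0.
\]
Then $\dot y=u$, and $y_e=x_e$ for $e\in\cN$. It follows that $\frac d{dt}W(y)=\langle y,f\rangle$, which gives the virial identity
\begin{equation}\label{eq:virial}
\frac d{dt}\bigl(\langle y,Pw\rangle+W(y)\bigr)=\langle u,u-\Gamma*\phi\rangle-\langle y,\phi-f\rangle.
\end{equation}
The first term on the right has no pointwise sign. We show that its integral is coercive up to boundary terms.

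\begin{proposition}\label{prop:virial}
With a constant $C$ independent of $\cN$, $I$ and the solution,
\[
\int_IZ^2\,dt\le C(\mathcal B^2+\mathcal R),
\]
where
\begin{align*}
\mathcal B&:=Z(t_0)+Z(t_1)+\int_I\varrho\,dt,\\
\mathcal R&:=|y(t_0)|Z(t_0)+|y(t_1)|Z(t_1)+W(y(t_1))+\int_I|y|\varrho\,dt.
\end{align*}
\end{proposition}

\begin{proof}
Put $u_I:=\one_Iu$, $f_I:=\one_If$ and $\varphi:=\one_{(-\infty,t_1]}\phi-f_I$. By \eqref{eq:sub},
\begin{equation}\label{eq:rem}
\cH\varphi(t_0)+\|\varphi\|_{L^1(I)}+\cH f_I(t_1)\le C\mathcal B.
\end{equation}

\smallskip
\noindent\textit{Step 1: Three relations between $u_I$ and $f_I$.}
By \eqref{eq:H2} and \eqref{eq:rem}, $\|\Gamma*\varphi\|_{L^2(I)}\le C\mathcal B$. Integrating \eqref{eq:virial} over $I$, we get
\begin{equation}\label{eq:q1}
\int_\R\langle u_I,u_I-\Gamma*f_I\rangle\,dt\le C\mathcal R+C\mathcal B\|u_I\|_{L^2}.
\end{equation}
Since $0\le B\le\kappa$,
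\begin{equation}\label{eq:q2}
\int_\R\bigl(\kappa^{-1}|f_I|^2-\langle u_I,f_I\rangle\bigr)\,dt\le0.
\end{equation}
Finally, the distribution $\nu:=\dot u_I+G*f_I$ equals
\[
u(t_0)\delta_{t_0}-u(t_1)\delta_{t_1}-\one_I\,(G*\varphi)+\one_{(t_1,\infty)}\,(G*f_I).
\]
By \eqref{eq:H1} and \eqref{eq:rem}, it is a measure of total variation at most $C\mathcal B$. Denoting Fourier transforms by a tilde, we obtain
\begin{equation}\label{eq:q3}
\bigl|i\omega\,\tilde u_I(\omega)+\widehat G(i\omega)\tilde f_I(\omega)\bigr|\le C\mathcal B,\qquad\omega\in\R.
\end{equation}

\smallskip
\noindent\textit{Step 2: A pointwise inequality in frequency.}
By Assumption \ref{as:g}(ii), the number $q:=\kappa/\min_{|\omega|\le\kappa}\re\widehat G(i\omega)$ is positive and finite. For $(\xi,\eta)\in\mathbb C^2$ define
\begin{align*}
Q_\omega(\xi,\eta)&:=q\re\bigl[\bar\xi\,(\xi-\tilde\Gamma(\omega)\eta)\bigr]+\kappa^{-1}|\eta|^2-\re(\bar\xi\eta),\\
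S_\omega(\xi,\eta)&:=\frac{i\omega\xi+\widehat G(i\omega)\eta}{1+i\omega}.
\end{align*}
Here $\tilde\Gamma$ is continuous, and $\tilde\Gamma(\omega)=(1-\widehat G(i\omega))/(i\omega)$ for $\omega\ne0$. Both families extend continuously to the compact space $\R\cup\{\infty\}$.

We claim that $Q_\omega$ is positive definite on the kernel of $S_\omega$. For $\omega=0$ the kernel is $\{\eta=0\}$, where $Q_0=q|\xi|^2$. For $\omega=\infty$ it is $\{\xi=0\}$, where $Q_\infty=\kappa^{-1}|\eta|^2$. For other $\omega$, the kernel is given by $\xi=-\widehat G(i\omega)\eta/(i\omega)$. There $\xi-\tilde\Gamma\eta=-\eta/(i\omega)$ and $|\xi|\le|\eta|/|\omega|$, so
\[
Q_\omega(\xi,\eta)\ge\Bigl(\frac{q\re\widehat G(i\omega)}{\omega^2}+\frac1\kappa-\frac1{|\omega|}\Bigr)|\eta|^2.
\]
The bracket is positive: its first term is at least $1/|\omega|$ if $|\omega|\le\kappa$, and its second term exceeds $1/|\omega|$ otherwise. This proves the claim.

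By compactness of the product of $\R\cup\{\infty\}$ with the unit sphere of $\mathbb C^2$, there are $c_0,C>0$ such that
\[
c_0(|\xi|^2+|\eta|^2)\le Q_\omega(\xi,\eta)+C|S_\omega(\xi,\eta)|^2\qquad\text{for all }\omega,\xi,\eta.
\]

\smallskip
\noindent\textit{Step 3: Conclusion.}
Apply the last inequality to each coordinate of $(\tilde u_I,\tilde f_I)$, sum, and integrate in $\omega$. Plancherel's theorem and \eqref{eq:q1}--\eqref{eq:q3} give
\[
c_0\bigl(\|u_I\|_{L^2}^2+\|f_I\|_{L^2}^2\bigr)\le C\mathcal R+C\mathcal B\|u_I\|_{L^2}+C\mathcal B^2\int_\R\frac{d\omega}{1+\omega^2}.
\]
Hence $\|u_I\|_{L^2}^2+\|f_I\|_{L^2}^2\le C(\mathcal B^2+\mathcal R)$. On $I$ we have $Z\le|u|+\cH f_I+\cH\varphi$, so \eqref{eq:H2} and \eqref{eq:rem} finish the proof.
\end{proof}

\subsection{Uniform Stability of Aligned States}
In the next result the threshold does not depend on the positions, although the spectral gap of $B$ may be arbitrarily small.

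\begin{proposition}\label{prop:small}
There is $\eps_0\in(0,1]$, independent of $\cN$, $I$ and the solution, such that
\[
Z(t_0)+\int_I\varrho\,dt\le\eps_0\quad\Longrightarrow\quad\int_I\sigma\,dt\le2.
\]
\end{proposition}

\begin{proof}
Put $\eps:=Z(t_0)+\int_I\varrho$ and $A(t):=\int_{t_0}^t\sum_ec_e|u_e|$. Since $\psi$ is Lipschitz, $|\frac d{dt}c_e^2|\le Cc_e|u_e|$. Therefore
\begin{equation}\label{eq:drift}
|c_e(t)-c_e(t_0)|\le C_1\sqrt{A(t)}.
\end{equation}

Let $m:=|\cE|$. We will choose thresholds $1=\lambda_0>\lambda_1>\dots>\lambda_{m+1}>0$ that depend only on the system. For some $j\in\{0,\dots,m\}$, no weight $c_e(t_0)$ lies in $[\lambda_{j+1},\lambda_j)$. Call a link \emph{strong} if $c_e(t_0)\ge\lambda_j$, and \emph{weak} otherwise. Let $\Pi$ be the averaging projection of the set of strong links, and put $u':=u-\Pi u$.

Let $A_*:=\min\{1,(\lambda_{m+1}/C_1)^2\}$, and take $t\in I$ with $A(t)\le A_*$. By \eqref{eq:drift}, on $[t_0,t]$ each weight stays within $\lambda_{j+1}$ of its initial value. Set
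\[
X:=\int_{t_0}^t|u'|,\qquad Y:=\int_{t_0}^t\sum_{e\ \rm weak}c_e|u_e|.
\]
Since $u_e=u'_e$ on strong links, $A(t)\le CX+Y$.

Let $B':=L[c(t_0)\one_{\rm strong}]$. On the kernel of $\Pi$, its spectrum lies in $[\lambda_j/C,\kappa]$. We have $\dot u'=-G*(\phi-\Pi\phi)$, and on $[t_0,t]$,
\[
|\phi-\Pi\phi-B'u'|\le C\Bigl(\varrho+\sum_{e\ \rm weak}c_e|u_e|+\lambda_{j+1}|u'|\Bigr).
\]
Lemma \ref{lem:lin} and \eqref{eq:H1} thus give
\begin{equation}\label{eq:X}
X\le K(\lambda_j)\,(\eps+Y+\lambda_{j+1}X).
\end{equation}

Next apply Lemma \ref{lem:l1} to $\zeta:=\Pi Pw$ and the weights $c\one_{\rm weak}\le2\lambda_{j+1}$. By \eqref{eq:proj} and \eqref{eq:sub}, $|\dot\zeta+\Pi L[c\one_{\rm weak}]u|\le C\varrho$. Moreover $\Lambda(\zeta(t_0))\le C\eps$, and \eqref{eq:H1} gives
\[
\int_{t_0}^t|u-\zeta|\le X+C\int_{t_0}^t\cH\phi\le C(\eps+X+Y).
\]
Hence
\begin{equation}\label{eq:Y}
Y\le C\bigl(\eps+\lambda_{j+1}(X+Y)\bigr).
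\end{equation}

Together, \eqref{eq:X} and \eqref{eq:Y} give $X+Y\le K'(\lambda_j)\bigl(\eps+\lambda_{j+1}(X+Y)\bigr)$, where $K'(\lambda_j)$ depends only on $\lambda_j$ and the system. We now define the thresholds recursively by $\lambda_{j+1}:=\frac12\min\{\lambda_j,1/K'(\lambda_j)\}$. With this choice there is a constant $C_2\ge1$ such that $A(t)\le A_*$ implies $A(t)\le C_2\eps$. Take $\eps_0:=A_*/(2C_2)$. Since $A$ is continuous and $A(t_0)=0$, we get $A(t_1)\le1$. The last identity in \eqref{eq:sub} completes the proof.
\end{proof}

\section{Convergence of Velocities for Short-Range Communication}\label{sec:short}

In this section $\Psi(\infty)<\infty$, so $\psi_\infty=0$. We show that the agents split into groups that separate linearly in time, and then apply Section \ref{sec:sub} to these groups.

For $\xi\in\R^N$ and $\beta\ge0$, define
\[
\Phi_\beta(\xi):=\max_{S\subset[N]}\Bigl\{\sum_{i\in S}\xi_i-\frac\beta2|S|(N-|S|)\Bigr\}.
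\]
Clearly
\begin{equation}\label{eq:Phi}
0\le\sum_i(\xi_i)_+-\Phi_\beta(\xi)\le\beta N^2.
\end{equation}
Let $S$ be a maximizer. Removing $i\in S$ shows that $\xi_i\ge\frac\beta2(N-2|S|+1)$. Adding $k\notin S$ shows that $\xi_k\le\frac\beta2(N-2|S|-1)$. Hence
\begin{equation}\label{eq:gap}
\xi_i-\xi_k\ge\beta\qquad\text{for all }i\in S,\ k\notin S.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:conv} when $\int_0^\infty\psi<\infty$.} There are four steps. From Step 2 on, constants may depend on the solution.

\smallskip
\noindent\textit{Step 1: The history is bounded.}
Let $I=[t_0,t_0+1]$ with $t_0\ge0$, let $M\ge1$, and fix a link $e$. Split $I$ into at most $1+M^{-1}\int_I|\dot v_e|$ intervals, on each of which $\int|\dot v_e|\le M$. If $|v_e|\ge2M$ at the start of such an interval, Lemma \ref{lem:line} gives $\int\psi(r_e)|v_e|\le6\Psi(\infty)$ there. Otherwise $|v_e|\le3M$ throughout it. By \eqref{eq:H1},
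\[
\int_I\sigma\le CM+\frac CM\int_I|\dot v|\le CM+\frac CM\Bigl(H(t_0)+\int_I\sigma\Bigr).
\]
For large $M$ the last term can be absorbed. Thus, for $t\in I$,
\[
H(t)\le\bigl(e^{-\alpha(t-t_0)}+C/M\bigr)H(t_0)+CM.
\]
Fix $M$ with $e^{-\alpha}+C/M<1$ and iterate. This gives $\sup_{t\ge0}H(t)<\infty$.

\smallskip
\noindent\textit{Step 2: The velocities are bounded.}
By \eqref{eq:w}, $\beta:=2\sup_{t\ge0}|v-w|$ is finite. Fix a coordinate $m$. For almost every $t$, with $S$ a maximizer for $\Phi_\beta(w^m(t))$,
\[
\frac d{dt}\Phi_\beta(w^m)=-\sum_{i\in S}F_i^m=-\sum_{i\in S,\,k\notin S}a_{ik}\,\psi(|x_i-x_k|)(v_i^m-v_k^m).
\]
By \eqref{eq:gap}, each difference satisfies $v_i^m-v_k^m\ge w_i^m-w_k^m-\beta\ge0$. So $\Phi_\beta(w^m)$ is non-increasing, and the same holds for $\Phi_\beta(-w^m)$. By \eqref{eq:Phi}, $w$ is bounded. Hence $|v(t)|\le V$ for some $V>0$ and all $t\in\R$.

\smallskip
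\noindent\textit{Step 3: The limit of $x(t)/t$ exists.}
Fix a coordinate $m$, and let $b\in\R$ and $\eps>0$. Consider
\[
h(t):=\Phi_{\eps t}\bigl((x_i^m(t)-bt)_{i\in[N]}\bigr),\qquad t\ge0.
\]
This is the maximum of finitely many $C^2$ functions $h_S$, with $h_S''=\sum_{i\in S}\dot v_i^m$. Let $S$ be a maximizer at time $t$, and put $c_1:=\min\{1,\eps/(4V)\}$. By \eqref{eq:gap}, every link between $S$ and its complement has length at least $\eps t/2$ during $[t-c_1t,t]$. The other links do not contribute to $\sum_{i\in S}F_i$. Therefore
\[
|h_S''(t)|\le\mu(t):=C\bigl(\psi(\eps t/2)+e^{-\alpha c_1t}\bigr),\qquad\mu\in L^1(0,\infty).
\]
It follows that $h(t)+\int_0^t(t-s)\mu(s)\,ds$ is touched from below, at every $t>0$, by a $C^2$ function whose second derivative at $t$ is nonnegative. It is therefore convex. It also grows at most linearly, so $h(t)/t$ converges.

Letting $\eps\to0$ and using \eqref{eq:Phi}, we find that $\sum_i(x_i^m(t)/t-b)_+$ converges for every $b$. The function $b\mapsto\sum_i(\xi_i-b)_+$ determines $\xi$ up to a permutation. So the bounded continuous curve $x^m(t)/t$, $t\ge1$, has finitely many limit points as $t\to\infty$. Its limit set is connected, hence a single point. Thus $v^\infty:=\lim_{t\to\infty}x(t)/t$ exists.

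\smallskip
\noindent\textit{Step 4: The activity is integrable.}
Use Section \ref{sec:sub} with $\cN:=\{e:v_e^\infty=0\}$. The other links grow linearly in length, so $\varrho\in L^1(0,\infty)$. By \eqref{eq:proj}, $y=x-\Pi_\cN x$ is $o(t)$. Moreover $W(y)\le C\Psi(\infty)|y|$, and $Z$ is bounded by Steps 1 and 2. Proposition \ref{prop:virial} on $[0,T]$ gives
\[
\int_0^TZ^2\,dt=o(T).
\]
Hence $\liminf_{t\to\infty}Z(t)=0$, and there is $t_0$ with $Z(t_0)+\int_{t_0}^\infty\varrho\le\eps_0$. Proposition \ref{prop:small} yields $\int_{t_0}^\infty\sigma\le2$. \qed

\section{Exponential Flocking for Long-Range Communication}\label{sec:long}

When $\Psi(\infty)=\infty$, linear separation no longer makes the interaction between two groups integrable. On the other hand, a very long link cannot become short without a large amount of activity. We use this to find long stretches on which the division into groups does not change.

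\subsection{Finiteness of the Total Activity}\leavevmode

\smallskip
\noindent\textbf{Proof of Theorem \ref{thm:conv} when $\int_0^\infty\psi=\infty$.} Define the clock
\[
\theta(t):=\int_0^t\Bigl(\sigma+H+\sum_e|\dot v_e|\Bigr)ds.
\]
By \eqref{eq:H1},
\begin{equation}\label{eq:clock}
\theta(T)\le C\Bigl(H(0)+\int_0^T\sigma\Bigr).
\end{equation}
We suppose that $\theta(t)\to\infty$ and derive a contradiction. For $R\ge0$, the near and far activities are
\[
\sigma_R^-:=\sum_e\psi(r_e)|v_e|\one_{\{r_e\le R\}},\qquad
\sigma_R^+:=\sum_e\bigl(\psi(r_e)-\psi_\infty\bigr)|v_e|\one_{\{r_e\ge R\}}.
\]
We will show that both are negligible compared with the clock. Below, $K_M$ denotes constants that depend only on the system and on $M$.

\smallskip
\noindent\textit{Step 1: Separation of scales.}
Call the finitely many functions
\[
H,\qquad \Psi(r_e),\qquad |v_e|\qquad(e\in\cE)
\]
\emph{observables}. Each observable $z$ satisfies $|\dot z|\le\dot\theta$ almost everywhere. By a diagonal argument, there are times $T_j\to\infty$ such that
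\[
\pi_z(M):=\lim_{j\to\infty}\frac1{\theta(T_j)}\int_0^{T_j}\one_{\{z>M\}}\,\dot\theta\,dt
\]
exists for every observable $z$ and every integer $M\ge1$. For $h\ge0$ write
\[
\av(h):=\limsup_{j\to\infty}\frac1{\theta(T_j)}\int_0^{T_j}h\,dt.
\]
Each $\pi_z$ is non-increasing, so
\[
\eta(M):=\sum_z\Bigl(\pi_z(M)-\lim_{M'\to\infty}\pi_z(M')\Bigr)\longrightarrow0\qquad\text{as }M\to\infty.
\]

Take positive integers $M$, $\ell$ and $M'>2(M+\ell)$. We will require $M'$ to be large in terms of $M$ and $\ell$. Put $D:=\Psi^{-1}(M)$ and $D':=\Psi^{-1}(M'/2)$. A time is \emph{good} if no observable lies in $(M,M')$, and \emph{bad} otherwise. The good times form a closed set, and
\begin{equation}\label{eq:bad}
\av(\dot\theta\,\one_{\rm bad})\le\eta(M).
\end{equation}

Divide $[0,\infty)$ into consecutive closed \emph{windows}, on each of which $\theta$ increases by $\ell$. If a window contains good times, its \emph{core} $I=[t_0,t_1]$ runs from the first of them to the last. All times outside the cores are bad. An observable varies by at most $\ell$ in a window, so on a core it is of one of two kinds:
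\begin{itemize}
\item \emph{small}: at most $M$ at $t_0$ and $t_1$, and at most $M+\ell$ on $I$;
\item \emph{large}: at least $M'$ at $t_0$ and $t_1$, and at least $M'/2$ on $I$.
\end{itemize}
On a given core, a link is \emph{near} or \emph{far} according as $\Psi(r_e)$ is small or large. It is \emph{slow} or \emph{fast} according as $|v_e|$ is small or large. At every time of the core, the far links are exactly those with $r_e\ge D'$.

The interval $[0,T_j]$ contains at most $\theta(T_j)/\ell$ complete windows. The one incomplete window will not affect any average.

\smallskip
\noindent\textit{Step 2: Irregular cores are short.}
A core is \emph{regular} if $H$ is small and every near link is slow. When $\psi_\infty>0$, we also require every far link to be slow. On an irregular core, $\dot\theta\ge M'/K_{M+\ell}$ throughout. For large $M'$, such a core therefore has length $|I|\le1/(M+\ell)$.

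A slow link then contributes at most $\psi(0)$ to $\int_I\sigma_D^-$. For a fast link, $v_e$ varies by at most $\ell\le\frac12|v_e(t_0)|$. By Lemma \ref{lem:line} with $\chi=\psi\one_{[0,D]}$, it contributes at most $6M$. Hence
\begin{equation}\label{eq:irr}
\int_I\sigma_D^-\,dt\le K_M\qquad\text{on every irregular core.}
\end{equation}

\smallskip
\noindent\textit{Step 3: The far activity is negligible.}
We claim that
\begin{equation}\label{eq:far}
\lim_{R\to\infty}\av(\sigma_R^+)=0.
\end{equation}
If $\psi_\infty>0$, this follows from $\sigma_R^+\le(\psi(R)/\psi_\infty-1)\dot\theta$. Let $\psi_\infty=0$. We show that, for large $M'$, every core satisfies
\begin{equation}\label{eq:core1}
\Lambda(w(t_1))-\Lambda(w(t_0))+a_*\int_I\sigma_{D'}^+\,dt\le K_M+C\psi(D)\ell.
\end{equation}

On an irregular core, apply Lemma \ref{lem:l1} with $\Pi$ the identity, $\zeta=w$, $u=v$ and $c_e=\psi(r_e)\one_{\{r_e>D\}}$. By \eqref{eq:w}, the right-hand side of that lemma is at most $C(\psi(D)H+\sigma_D^-)$. Since $\int_IH\le\ell$, inequality \eqref{eq:core1} follows from \eqref{eq:irr}.

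On a regular core, let $\cN$ be the set of near links. Apply Lemma \ref{lem:l1} with $\Pi=\Pi_\cN$, $\zeta=\Pi w$, $u=v$ and $c_e=\psi(r_e)\one_{\{e\notin\cN\}}\le\psi(D')$. By \eqref{eq:proj} and \eqref{eq:w}, we have $\dot\zeta+\Pi L[c]v=0$ and
\[
|v-\Pi w|\le C\Bigl(H+\sum_{e\in\cN}|v_e|\Bigr)\le K_{M+\ell}\,\dot\theta.
\]
So the right-hand side of the lemma has integral at most $\psi(D')K_{M+\ell}\,\ell$, which is at most $1$ for large $M'$. At $t_0$ and $t_1$ we have $|w-\Pi w|\le CM$. Replacing $\Lambda(\Pi w)$ by $\Lambda(w)$ at these two times costs at most $CM$, and \eqref{eq:core1} follows.

Outside the cores, $\frac d{dt}\Lambda(w)+a_*\sigma_{D'}^+\le C\dot\theta$. Summing, and using $\Lambda\ge0$ and \eqref{eq:bad}, we obtain
\[
a_*\av(\sigma_{D'}^+)\le C\eta(M)+K_M/\ell+C\psi(D).
\]
Let $M'\to\infty$, then $\ell\to\infty$, then $M\to\infty$. Since $\sigma_R^+$ is non-increasing in $R$, this proves \eqref{eq:far}.

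\smallskip
\noindent\textit{Step 4: A regular core with little far activity has bounded activity.}
On a regular core, use Section \ref{sec:sub} with $\cN$ the set of near links, and write $\Pi=\Pi_\cN$. Then $\varrho=\sigma_{D'}^+$ on $I$. Suppose that $\int_I\varrho\le1$. We first show that
\begin{equation}\label{eq:ends}
Z+|y|\le K_M\ \text{ at $t_0$ and $t_1$},\qquad |y|\le K_{M+\ell}\ \text{ on }I.
\end{equation}
Fix $t\in I$. Let $M_1:=M$ if $t$ is an endpoint, and $M_1:=M+\ell$ otherwise. The small observables are at most $M_1$ at $t_0$ and at $t$. In particular, $\cH\phi(t)\le CH(t)\le CM_1$.

If $\psi_\infty=0$, then $u=v-\Pi v$ and $y=x-\Pi x$, and \eqref{eq:ends} follows from \eqref{eq:proj}.

If $\psi_\infty>0$, all links are slow, so $|v|+|w|\le CM_1$ at $t_0$ and at $t$. This bounds $Z$. Put $\Delta:=x(t)-x(t_0)$, so that $y(t)=\Delta+x(t_0)-\Pi x(t_0)$. By \eqref{eq:proj},
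\[
|\Delta-\Pi\Delta|\le K_{M_1},\qquad |\Pi F-\psi_\infty\Pi L_0v|\le C\varrho.
\]
Integrating $\Pi\dot w=-\Pi F$ over $[t_0,t]$ gives $|\Pi L_0\Delta|\le K_{M_1}$. The graph is connected and $\Delta$ has mean zero, so
\[
C^{-1}|\Delta|^2\le\langle\Delta,L_0\Delta\rangle=\langle\Delta,\Pi L_0\Delta\rangle+\langle\Delta-\Pi\Delta,L_0\Delta\rangle\le K_{M_1}|\Delta|.
\]
This proves \eqref{eq:ends} in this case as well.

Now set $\eps:=\min\{\eps_0/2,1/K_{M+\ell}\}$, with $K_{M+\ell}$ as in \eqref{eq:ends}. This number does not depend on $M'$. Suppose that $\int_I\varrho\le\eps$. Then $\int_I|y|\varrho\le1$, and Proposition \ref{prop:virial} gives
\[
\int_IZ^2\,dt\le K_M.
\]
It is essential that this bound is independent of $\ell$.

Let $t_*$ be the first time in $I$ at which $Z\le\eps_0/2$, or $t_*:=t_1$ if there is none. Before $t_*$, \eqref{eq:sub} gives $\sigma\le CZ+\varrho\le2C\eps_0^{-1}Z^2+\varrho$. After $t_*$, Proposition \ref{prop:small} applies. Therefore
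\begin{equation}\label{eq:quiet}
\int_I\sigma\,dt\le K_M\qquad\text{on every regular core with }\int_I\sigma_{D'}^+\,dt\le\eps.
\end{equation}

\smallskip
\noindent\textit{Step 5: The contradiction.}
Fix $R$, and take $M$ so large that $D\ge R$. By \eqref{eq:irr}, \eqref{eq:quiet} and the trivial bound $\int_I\sigma\le\ell$, every core satisfies
\[
\int_I\sigma_R^-\,dt\le K_M+\frac\ell\eps\int_I\sigma_{D'}^+\,dt.
\]
Summing and using \eqref{eq:bad}, we get
\[
\av(\sigma_R^-)\le\eta(M)+\frac{K_M}\ell+\frac\ell\eps\av(\sigma_{D'}^+).
\]
Let $M'\to\infty$ and use \eqref{eq:far}. Then let $\ell\to\infty$, and finally $M\to\infty$. We find that $\av(\sigma_R^-)=0$ for every $R$. Since $\sigma_0^+\le\sigma_R^-+\sigma_R^+$, \eqref{eq:far} now gives $\av(\sigma_0^+)=0$.

On the other hand,
\begin{equation}\label{eq:last}
\int_0^T\sigma\le C\Bigl(|v(0)|+H(0)+\int_0^T\sigma_0^+\Bigr).
\end{equation}
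If $\psi_\infty=0$ this is trivial, because $\sigma=\sigma_0^+$. If $\psi_\infty>0$, then $|F-\psi_\infty L_0v|\le C\sigma_0^+$. In that case \eqref{eq:last} follows from \eqref{eq:H1} and Lemma \ref{lem:lin}, applied to $B=\psi_\infty L_0$ on the vectors of mean zero. Combining \eqref{eq:clock} and \eqref{eq:last} gives $1\le C\av(\sigma_0^+)=0$, which is absurd. Hence $\theta$ is bounded, and $\sigma\in L^1(0,\infty)$. \qed

\subsection{The Flocking Criterion}\leavevmode

\smallskip
\noindent\textbf{Proof of Theorem \ref{thm:flock}.}
(i) The weights $\psi(r_e)$ are bounded below. By Theorem \ref{thm:conv} and connectedness, $v\in L^1(0,\infty)$. So $x(t)$ converges, and $L[\psi(r_e(t))]$ tends to an operator $B_\infty\le\kappa$ that is positive definite on the vectors of mean zero. Let $K$ and $\gamma$ be the constants of Lemma \ref{lem:lin} for $B_\infty$.

Given $\eps>0$, choose $t_0$ such that $|F-B_\infty v|\le\eps|v|$ for $t\ge t_0$. On $I=[t_0,T]$, write $\dot v=-G*(\one_IB_\infty v)+h$. Since $F$ is bounded on $(-\infty,t_0]$,
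\[
|h(t)|\le\eps\,\bigl(G*(\one_I|v|)\bigr)(t)+C'\Gamma(t-t_0),
\]
with $C'$ independent of $T$. By Lemma \ref{lem:lin} and Assumption \ref{as:g}(i),
\[
\int_Ie^{\gamma(t-t_0)}|v|\,dt\le C''+CK\eps\int_Ie^{\gamma(t-t_0)}|v|\,dt,
\]
with $C''$ independent of $T$. For small $\eps$ this gives $e^{\gamma t}v\in L^1(0,\infty)$. The equation then gives $e^{\gamma t}\dot v\in L^1(0,\infty)$. Hence $e^{\gamma t}v$ is bounded.

(ii) By Theorem \ref{thm:conv}, $\Psi(r_e(t))\le\Psi(r_e(0))+\int_0^\infty\sigma<\infty$ for every link. Since $\Psi(\infty)=\infty$ and the graph is connected, $X_{\max}$ is bounded. Now apply (i).

(iii) It suffices to consider motions along a line, so let $n=1$. Extend $\Psi$ to an odd function, and put $\mathcal A_i(x):=\sum_ka_{ik}\Psi(x_i-x_k)$. The map $\mathcal A$ is bounded. Take the history $x^{in}(t)=tv^0$, $v^{in}(t)=v^0$. Then $F=\frac d{dt}\mathcal A(x)$ on all of $\R$, so $v+G*\mathcal A(x)$ is constant for $t\ge0$. Hence $|v(t)-v^0|\le2\sup|\mathcal A|$, and it is enough to take $|v_1^0-v_2^0|$ large. \qed

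\section{Kernels for Which Convergence Fails}\label{sec:counter}

In this section we use \eqref{eq:model} as written, without normalizing the kernel.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rot}.}
The function $\omega\mapsto p+\int_0^\infty g(s)\cos(\omega s)\,ds$ is continuous, even and positive at zero. Since it is not everywhere positive, it vanishes at some $\omega>0$. For this $\omega$,
\[
S:=\int_0^\infty g(s)\sin(\omega s)\,ds=\frac1\omega\int_0^\infty(-g'(s))(1-\cos\omega s)\,ds>0.
\]
Identify a plane in $\R^n$ with $\mathbb C$, and put $x_1(t)=-x_2(t)=\frac r2e^{i\omega t}$ for $t\in\R$. The weight is constant, so $F_1=2a_{12}\psi(r)v_1$. System \eqref{eq:model} reduces to $i\omega=2a_{12}\psi(r)\,iS$. This holds for $a_{12}:=\omega/(2\psi(r)S)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:run}.}
The three agents will leave a common point at high speed. The memory of this encounter pulls them back, but they miss each other and continue to accelerate.

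Let $v_1^0,v_2^0,v_3^0$ be the vertices of a nondegenerate triangle with three different side lengths. Define
\[
J_i:=\Psi(\infty)\sum_{k\ne i}\frac{v_i^0-v_k^0}{|v_i^0-v_k^0|}.
\]
Consider $e=\{1,2\}$. The vectors $v_1^0-v_3^0$ and $v_2^0-v_3^0$ have the same nonzero component orthogonal to $v_e^0$, and different lengths. So $J_e$ has a nonzero component orthogonal to $v_e^0$. The same holds for the other two links. We can thus choose vectors $\nu_e\in\R^n$ with
\[
\nu_e\cdot v_e^0=1,\qquad \nu_e\cdot J_e=-1.
\]

Take $x(0)=0$ and $v(0)=\lambda v^0$, with $x=v=0$ for $t<0$. Setting $\cG(t):=p+\int_0^tg$, we can write the velocity equation as
\begin{equation}\label{eq:volt}
v(t)=\lambda v^0-\int_0^t\cG(t-s)F(s)\,ds.
\end{equation}
The solution is global because $|F|\le C|v|$. We choose a small $\eps>0$, then a large $R$, and then a large $\lambda$. Constants may depend on $v^0$, but not on these three parameters.

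Put $t_\lambda:=R/\lambda$. By \eqref{eq:volt} and Gr\"onwall's inequality, $\sup_{[0,t_\lambda]}|v/\lambda-v^0|\to0$ as $\lambda\to\infty$. Hence $\int_0^{t_\lambda}|F|\le CR$ for large $\lambda$, and
\[
x(t_\lambda)\to Rv^0,\qquad \int_0^{t_\lambda}F_i\,ds\to\sum_{k\ne i}\Psi\bigl(R|v_i^0-v_k^0|\bigr)\frac{v_i^0-v_k^0}{|v_i^0-v_k^0|}.
\]
For large $R$ and then large $\lambda$, we thus have $|\int_0^{t_\lambda}F-J|\le\eps$ and $\nu_e\cdot x_e(t_\lambda)\ge R/2$.

Let $t\ge t_\lambda$ be such that $\int_{t_\lambda}^t|F|\le\eps$. The function $\cG$ is non-decreasing, with Lipschitz constant $g(0)$. So, for large $\lambda$, \eqref{eq:volt} gives
\[
|v(t)-\lambda v^0+\cG(t)J|\le Cg(0)Rt_\lambda+2\eps\,\cG(t)\le2\eps\bigl(\lambda+\cG(t)\bigr).
\]
If $\eps$ is small enough, it follows that
\begin{equation}\label{eq:cone}
\nu_e\cdot v_e(t)\ge\tfrac12\bigl(\lambda+\cG(t)\bigr)\ge C^{-1}|v_e(t)|\qquad\text{for every link }e.
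\end{equation}
The same bound holds at all earlier times in $[t_\lambda,t]$. Using the increasing function $\nu_e\cdot x_e$ as the variable of integration, we obtain
\[
\int_{t_\lambda}^t|F|\,ds\le C\sum_e\int_{R/2}^\infty\psi\bigl(r/|\nu_e|\bigr)\,dr\le\frac\eps2,
\]
provided that $R$ is large enough. By continuity, $\int_{t_\lambda}^t|F|\le\eps$ for all $t\ge t_\lambda$. Thus \eqref{eq:cone} holds for all $t\ge t_\lambda$, which proves the theorem. \qed

\section{Conclusion}\label{sec:concl}

We have studied Cucker--Smale agents that remember their past distance-weighted interactions. Under Assumptions \ref{as:psi} and \ref{as:g}, two basic properties of the memoryless model persist at every strength and length of the memory. The velocities always converge, and flocking is unconditional exactly when the communication function is not integrable. In dimension at least two, convergence can fail if the kernel is not positive definite or not integrable.

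Several questions remain open. Our virial estimate needs all links to share one kernel, up to the factors $a_{ik}$, whereas the linear theory of \cite{PW} allows the shape of the kernel to depend on the pair. We do not know whether Theorems \ref{thm:conv} and \ref{thm:flock} hold in that generality. Integrable kernels without an exponential moment lie between Theorems \ref{thm:conv} and \ref{thm:run} and are not treated here. Finally, the argument of Section \ref{sec:long} gives no explicit bound on the size of the flock. Bounds that are uniform in $N$ would be a first step toward a kinetic version of these results.

\end{document}
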